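# Structurally Stable Exact Models for Chaos with Exponential Towers, and the Limits of Inverse-Limit Observables

Claude

*Autonomous unpublished manuscript*

## Abstract

An exact model of a chaotic system can lose its long-term behaviour under an arbitrarily small error in its equations. We ask when a system is instead an exact readout of a mixing hyperbolic attractor. The readout must be continuous almost everywhere and must carry the physical measure of the attractor to the measure of the system. We prove that if the system has an aperiodic Young tower of the same entropy, with exponential tails and bounded expansion, then every such attractor with at least that entropy will do. The main step shows that entropy classifies these towers up to isomorphisms that are continuous off null sets. This extends the Keane–Smorodinsky theorem to non-Markov measures, including the physical measures of mixing hyperbolic attractors.

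A logistic map with a mixing absolutely continuous invariant measure has such a model if and only if it satisfies the Collet–Eckmann condition, and one fixed equation serves all these maps. Pomeau–Manneville maps have no such model. For almost every logistic parameter with such a measure, the readout cannot be continuous everywhere. For the same parameters, an almost everywhere continuous observable of the inverse-limit system can produce a hyperbolic attractor with its physical measure only by discarding at least half of the entropy.

**Keywords** Data-driven dynamical systems, Structural stability, Inverse limits, Finitary isomorphism, Young towers.

## Introduction

Since the Takens embedding theorem [1], the theory of modelling from data has mostly sought coordinates in which an unknown system is represented exactly. Manjunath and de Clercq [2] obtain such coordinates from a driven system. Their coordinates are observables of the inverse-limit system, and their model is in general an extension of the system that generated the data. They ask for three properties together: exact reconstruction, a construction that need not change with the system, and long-term consistency despite learning errors. Their evidence for the last property is numerical, with logistic and Pomeau–Manneville maps among the test cases.

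Exactness does not imply consistency. Logistic maps with an attracting cycle are dense in the family [3, 4], so an arbitrarily small error can make a chaotic logistic map periodic. Hyperbolic attractors do not have this defect, and they are the only attractors of structurally stable diffeomorphisms [5]. Since extensions are allowed as models, one can ask whether a fragile system has a hyperbolic extension. The formula $u_n=\sin^2(2^n\vartheta)$ for the full logistic map [6] is an example, but it relies on a special identity.

Here we give a general existence theorem and settle the question for logistic maps with a mixing absolutely continuous measure. For almost every such map, we also show that the state of a hyperbolic model cannot be computed from the observed history by an almost everywhere continuous map.

The regularity of the readout is the main issue. Measurable readouts for these maps follow from Ornstein theory [7, 8], but they give no control over a perturbed model. Continuity off a null set is the setting of finitary coding. There, Keane and Smorodinsky classified mixing finite Markov chains by entropy [9]. Rudolph treated countable chains with exponential return times [10] and gave an abstract criterion [11]. We know of no earlier classification for the non-Markov measures considered here.

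For codings in one direction, the closest results are Korepanov's representation of Young towers by independent blocks [12], the coding of Markov chains by Angel and Spinka [13], and the entropy reduction of Meyerovitch and Spinka [14]. Together they offer a route to readouts from independent sources of larger entropy. Our source is an arbitrary mixing hyperbolic attractor, and equal entropy is allowed. Gabor [15] constructed a finitary factor of a Bernoulli shift that is not finitarily isomorphic to one. Our results show that typical chaotic logistic maps have this property.

## Stable Models and the Isomorphism Theorem

A *system* $(U,T,\mu)$ consists of a compact metric space, a Borel map and an ergodic invariant probability measure. Its entropy is $h(T)$. Its inverse-limit system $(\widehat U,\widehat T,\widehat\mu)$ acts on left-infinite orbits.

By an *attractor* we mean a $C^2$ embedding $G$ of a compact region $X$ of a manifold into its interior, such that $\Lambda=\bigcap_nG^nX$ is infinite, uniformly hyperbolic and topologically mixing. It carries a unique physical (SRB) measure $\nu$, whose entropy we denote by $h(G)$ [16].

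We call $G$ a *stable model* of $(U,T,\mu)$ if there is a Borel *readout* $\pi:X\to U$, continuous at $\nu$-almost every point, with

$$\pi\circ G=T\circ\pi\quad\nu\text{-a.e.},\qquad \pi_*\nu=\mu .$$

A measure-preserving map that commutes with the dynamics is *finitary* if its restriction to some set of full measure is continuous. A *finitary isomorphism* is such a map with a finitary inverse.

We use Young towers [17] in symbolic form. Let $\mathcal A$ be a finite or countable alphabet with at least two letters, let $R:\mathcal A\to\{1,2,\dots\}$, and let $m$ be a shift-invariant probability on $\mathcal A^{\mathbb Z}$. Write $p(a|x)$ for the probability that $a_0=a$ given $(a_1,a_2,\dots)=x$. We require constants $C,c>0$ and $0<\beta<1$ such that, for all $a,x,x'$:

- **(T1)** $|\log p(a|x)-\log p(a|x')|\le C\beta^n$ if $x$ and $x'$ share their first $n\ge0$ letters.
- **(T2)** $p(a|x)\ge e^{-CR(a)}$ and $\sum_a m(a)e^{cR(a)}<\infty$.
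- **(T3)** The values of $R$ have greatest common divisor one.

The associated *exponential tower* is the discrete suspension of the shift with height $R(a_0)$, with its invariant probability. The lower bound in (T2) is what we mean by bounded expansion.

**Theorem 1.** *Any two exponential towers of equal entropy are finitarily isomorphic. The same holds for any two attractors whose physical measures have equal entropy.*

We say that a system *has an exponential tower* if it is a finitary factor of an exponential tower of the same entropy. For Young towers of smooth maps with exponential tails, (T1) is bounded distortion, and the lower bound in (T2) follows from boundedness of the derivative. The entropies agree by Pesin's formula. For a mixing system, (T3) can be arranged by passing to an iterate. Thus an iterate of each Benedicks–Carleson Hénon map has an exponential tower [18].

**Theorem 2.** *Suppose that $(U,T,\mu)$ has an exponential tower. An attractor $G$ is a stable model of it if and only if $h(G)\ge h(T)$.*

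## One Equation and Long-Term Consistency

Consider the Smale–Williams solenoid on the solid torus $\{|z|=1,\ |\zeta|\le1\}\subset\mathbb C^2$:

$$z_{n+1}=z_n^2,\qquad \zeta_{n+1}=\tfrac14\zeta_n+\tfrac12z_n,\qquad u_n=\pi(z_n,\zeta_n).\tag{1}$$

By Theorem 2, these equations generate every system that has an exponential tower and entropy at most $\log2$. Only the readout changes with the system, and it is never fed back. Solenoids of higher degree cover all larger entropies.

Errors in the state equations are controlled by the next proposition. It is the statistical stability of Ornstein and Weiss [19], passed through the readout.

**Proposition 3.** *Let $G$ be a stable model of $(U,T,\mu)$ with readout $\pi$, and let $\varepsilon>0$. Let $G'$ be any $C^2$ map sufficiently $C^1$-close to $G$. Then for Lebesgue-almost every $z\in X$ there is a point $u$, whose orbit is equidistributed for $\mu$, such that*

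$$\limsup_{n\to\infty}\frac1n\sum_{i<n}d\big(\pi(G'^iz),T^iu\big)\le\varepsilon .$$

Thus the erroneous model follows one typical true orbit, in the mean, for all time.

## Methods and Results for the Benchmark Maps

Theorem 1 is proved with a driven system that stores one real number. It absorbs an independent input symbol by an affine contraction and emits a tower symbol by an affine expansion, as in arithmetic coding with a stack [20]. Monotone interval couplings also underlie del Junco's isomorphism of Bernoulli shifts [21].

At equal entropy this driven system has Lyapunov exponent zero, so average contraction cannot make it forget its initial state. We choose an input whose information content has infinite variance. The fluctuations of the input then dominate those of the tower, and they synchronize the driven system in both directions of time.

For the benchmark maps, let $\mathcal M$ be the set of parameters $\lambda$ for which $T_\lambda(u)=\lambda u(1-u)$ has a mixing absolutely continuous invariant probability $\mu$. We take $U$ to be its support. The *Collet–Eckmann condition* requires $|(T_\lambda^n)'(\lambda/4)|$ to grow exponentially.

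**Theorem 4.** *For $\lambda\in\mathcal M$, the following are equivalent:*

1. *$T_\lambda$ satisfies the Collet–Eckmann condition.*
2. *$T_\lambda$ has a stable model.*
3. *Every attractor with $h(G)\ge h(T_\lambda)$, in particular (1), is a stable model of $T_\lambda$.*

*For $0<\gamma<1$, the Pomeau–Manneville map $u\mapsto u+u^{1+\gamma}\bmod1$ with its absolutely continuous invariant probability has no stable model.*

The set $\mathcal M$ has positive Lebesgue measure. Avila and Moreira proved that for almost every $\lambda\in\mathcal M$ the Collet–Eckmann condition holds [22] and the critical orbit is equidistributed for $\mu$ [23]. For these maps stable models exist, with two limitations.

**Theorem 5.** *Let $\lambda\in\mathcal M$, and suppose that the orbit of $1/2$ is equidistributed for $\mu$.*

1. *No stable model of $T_\lambda$ has a readout that is continuous on $\Lambda$.*
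2. *If there is a finitary map from $(\widehat U,\widehat T,\widehat\mu)$ to an attractor $(\Lambda,G,\nu)$, then $h(G)\le\frac12h(T_\lambda)$.*

In particular, the inverse-limit system is not finitarily isomorphic to any attractor. The factor $\frac12$ comes from the quadratic critical point. The proof of the second assertion also applies with a finite-alphabet Bernoulli shift as target, which gives the counterpart of Gabor's example.

All proofs are in the Supporting Information below.

## Discussion

For systems with exponential towers, exactness, universality and long-term consistency can be obtained together. For typical chaotic logistic maps, a stable model that achieves this cannot be a causal embedding in the sense of [2], even if discontinuities on a null set are allowed. For the Pomeau–Manneville maps above, no stable model exists at all.

These are existence results. We do not give an algorithm for learning the readout from finite data or a rate in Proposition 3, and we do not treat flows. We also leave open whether the constant $\frac12$ is optimal.

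## Supporting Information

### S1. Marking the tower

Fix an exponential tower of entropy $h$. Reversing time does not affect Theorem 1. We therefore regard $p(a|x)$ as the law of the next letter given the past $x$, and the letter $a$ lasts $R(a)$ time steps. Extend $p$ and $R$ to words. Constants $c,C$ depend only on the tower unless they carry a subscript.

Condition (T1) holds for words, with a larger constant. By (T1) and (T2), $p(a|x)\le\min(1-c,Ce^{-cR(a)})$. Hence, after changing constants, every word $b$ satisfies

$$e^{-CR(b)}\le p(b|x)\le e^{-cR(b)}.\tag{2}$$

We use the exponential renewal estimate for aperiodic towers [17, 24]. If $\varphi>0$ has mean one and $\log\varphi$ obeys a fixed bound of the form (T1), then for some $\theta<1$ and all $x,n$,

$$\Big|\sum_{R(b)=n}p(b|x)\varphi(xb)-\frac1{\bar R}\Big|\le C\theta^n,\qquad \bar R=\int R\,dm.\tag{3}$$

Let $\eta>0$ be small. Fix distinct letters $a,a'$ and take the marker word $w=a^La'$, where $L=\lceil C\log(1/\eta)\rceil$. By (2) we can arrange that $\epsilon:=m(w)/\bar R$ lies between $\eta^C$ and $\eta^2$.

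Two occurrences of $w$ cannot overlap. Cutting after each occurrence divides a sequence into *blocks*. From now on $x$ denotes a left-infinite sequence of blocks. Let $f_n(x)$ be the probability that the next block lasts $n$ steps, and put $F_n=\sum_{j\ge n}f_j$.

**Lemma 1.** *For small $\eta$ there is $n_0$ such that, for all $x$, we have $f_n/F_n\le\eta$ for all $n$, and $f_n/F_n\ge\epsilon/2$ for $n\ge n_0$.*

*Proof.* Write $\epsilon(1+e_n(x))$ for the probability that an occurrence of $w$ ends at time $n$. For $n<R(w)$ we have $e_n=-1$. For larger $n$, apply (3) to $\varphi=p(w|\cdot)/m(w)$. This gives

$$|e_n|\le E_n:=C_1\min(1,\theta^{n-R(w)}),$$

with $C_1\ge1$ independent of $\eta$. Decomposing at the first occurrence of $w$ gives

$$f_n=\epsilon\Big(F_n+e_n-\sum_{j<n}f_j\,\bar e_{n,j}\Big),\qquad|\bar e_{n,j}|\le E_{n-j}.$$

Put $A=2C_1+2$, and assume $f_j\le A\epsilon F_j$ for $j<n$. Then $F_j/F_n\le(1-A\epsilon)^{j-n}$, so

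$$\Big|\frac{f_n}{\epsilon F_n}-1\Big|\le E_n(1-A\epsilon)^{-n}+A\epsilon\sum_{i\ge1}E_i(1-A\epsilon)^{-i}.$$

As $\eta\to0$ we have $\epsilon R(w)\to0$. So for small $\eta$ the second term is at most $1/4$, while the first is at most $2C_1$ and tends to zero with $n$. This closes the induction and gives both bounds. ∎

Set $Z_n=b$ if the block $b$ ends at time $n$, and $Z_n=\circ$ otherwise. The stationary process $Z$ is finitarily isomorphic to the tower. Its past is a pair $(x,j)$, where the *age* $j$ counts the symbols $\circ$ since the last block.

Given $(x,j)$, each block with $R(b)=j+1$ has probability $p(b|x)/F_{j+1}(x)$. There are finitely many such blocks, by (2). The symbol $\circ$ has the remaining probability, which is at least $1-\eta$. Condition (T1) gives the following regularity property.

**(R)** If two pasts have the same age and the same last $k$ blocks, their probabilities for each next symbol agree within a factor $\exp(C\beta^k)$.

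Let $p_n$ be the conditional probability of the realized symbol $Z_n$. Let $N_n$ count the blocks completed during $[1,n]$.

**Lemma 2.** *For every $A$, with probability $1-O_{\eta,A}(n^{-A})$,*

$$\max_{i\le n}\Big|\sum_{l=1}^i\log\frac1{p_l}-ih\Big|\le n^{0.55}\qquad\text{and}\qquad N_n\ge c_\eta n.$$

*Proof.* By Lemma 1, block lengths have exponential tails, uniformly in the past. Chernoff's inequality gives the bound on $N_n$.

Let $j_i$ be the age at time $i$. Then

$$p_1\cdots p_i=\frac{F_{j_i+1}}{F_{j_0+1}}\prod_{k\le N_i}p(b_k|\cdot),\qquad(1-\eta)^j\le F_{j+1}\le1.$$

So the centred sum in the lemma differs by $O(1+j_0+j_i)$ from $\sum_{k\le N_i}\gamma_k$, where $\gamma_k=-\log p(b_k|\cdot)-hR(b_k)$.

For the stationary block sequence, $\gamma_k$ has mean zero by Abramov's formula and has all moments by (2). This sequence satisfies (T1), so the conditional mean of $\gamma_{k+l}$ given the blocks up to $k$ is uniformly exponentially small in $l\ge1$. The partial sums are therefore a martingale plus a bounded term. Burkholder's inequality bounds every $L^r$ norm of their maximum by $O(\sqrt n)$.

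The stationary law of $Z$ only biases the first block by its length, and Cauchy–Schwarz absorbs this bias. Markov's inequality completes the proof. ∎

### S2. The driven system

Let $Y_n$ be independent symbols from $\{*,0,1,2,\dots\}$. Their common law $q$ is required to have entropy $h$ and to satisfy

$$q_*=1-\eta,\qquad 0<q_y\le\kappa:=e^{-1/\sqrt\eta}\ \ (y\ne*),\qquad \mathbb P\big(\log(1/q_{Y_0})>t\big)\asymp t^{-3/2}\ \ (t\to\infty).\tag{4}$$

Such a law exists for all small $\eta$. For each $k\ge k_0$, place total mass about $k^{-5/2}$ on atoms of size $e^{-k}$. These atoms contribute entropy $O(k_0^{-1/2})$. Divide the rest of the mass $\eta$ among finitely many atoms of size at most $\kappa$. The total entropy can then be varied continuously from $O(\sqrt\eta)$ to arbitrarily large values.

We shall prove that, for all sufficiently small $\eta$, the process $Z$ is finitarily isomorphic to every such $Y$.

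All partitions below use half-open intervals. Partition $[0,\eta)$ into consecutive intervals $I_0,I_1,\dots$ of lengths $q_0,q_1,\dots$, and let $I_*=[\eta,1)$. Let $\phi_y$ be the increasing affine map from $[0,1)$ onto $I_y$.

For each past $(x,j)$, also partition $[0,1)$ into *output intervals*, whose lengths are the probabilities of the next symbol. Put $w$ first when it is available, and put $\circ$ last.

The state of the driven system is $\xi=(x,j,s)$, with $s\in[0,1)$. Its update is

$$t_n=\phi_{Y_n}(s_{n-1}),\qquad t_n\in P_n,\qquad s_n=\psi_n^{-1}(t_n).\tag{5}$$

Here $P_n$ is the output interval containing $t_n$, and $\psi_n$ is the increasing affine map from $[0,1)$ onto $P_n$. The label of $P_n$ is the output $Z_n$, which updates $(x,j)$.

Suppose that $s_{n-1}$ is uniform and independent of the past output. Then $Z_n$ has the correct conditional law, and $s_n$ is uniform and independent of $Z_{\le n}$. This defines a two-sided stationary process $(Y_n,Z_n,s_n)$ in which $Y_1,Y_2,\dots$ are independent of $\xi_0$.

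Since $\kappa$ is eventually smaller than every power of $\eta$, Lemma 1 and (2) give two facts, valid for all $x$ and $s$:

- The input $*$ produces $\circ$.
- The input $0$ produces a block at every age $j\ge n_0$, and it produces $w$ at age $R(w)-1$.

We use the notation

$$X_n=\log\frac1{q_{Y_n}}-h,\quad V_n=\sum_{i=1}^nX_i,\quad W_n=\sum_{i=1}^n\log\frac{p_i}{q_{Y_i}},\quad d_n=\min(s_n,1-s_n).$$

The $X_n$ are independent, have mean zero and are at least $-h$. Lemma 2 bounds $|W_i-V_i|$. By (4),

$$\mathbb P\big(\max_{i\le n}X_i\le2n^{0.65}\big)\le\exp(-c_qn^{0.025}).\tag{6}$$

### S3. The output determines the input

**Lemma 3.** *Almost surely, a finite window of $Z$ determines $Y_1$.*

*Proof.* Set $J_0=[0,1)$ and

$$J_i=\psi_i^{-1}\big(\phi_{Y_i}(J_{i-1})\cap P_i\big).$$

By induction, $s_i$ is uniform on $J_i$ given $Z_{\le i}$ and $Y_1,\dots,Y_i$. Call $i$ a *success* if $\overline{P_i}$ lies in the interior of $\phi_{Y_i}(J_{i-1})$.

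Given $Z$, the recursion (5) can be run backwards. After a success at $i$, every starting value $s_i\in[0,1]$ gives the same symbols $Y_i,\dots,Y_1$. Moreover, each $t_l$ stays in a compact subset of the interior of $I_{Y_l}$. By (R), this remains true when the sufficiently remote past of $Z$ is changed. It therefore suffices to show that a success occurs almost surely.

*Many intervals are not too short.* Fix a large $n$. By optional stopping, the probability that $V$ reaches $n^{0.65}$ before falling below $-2n^{0.6}$ is $O(n^{-0.05})$. By (6), it is unlikely to stay between these levels for $n$ steps. Together with Lemma 2 and the uniformity of $s_i$, this shows that with probability tending to one,

$$\min_{i\le n}W_i\le-n^{0.6},\qquad \log p_i\ge-3n^{0.55},\qquad d_i\ge n^{-2}\quad(1\le i\le n).$$

Call $i$ a *cut* if $\phi_{Y_i}(J_{i-1})\not\subset P_i$. At a cut, $J_i$ has $0$ or $1$ as an endpoint and contains $s_i$. Hence $|J_i|\ge n^{-2}$ on the event above.

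Until the next cut, $|J_l|=|J_i|e^{W_i-W_l}\le1$. So $W$ falls by at most $2\log n+3n^{0.55}$ from one cut to the next. There are therefore at least $n^{0.05}/5$ times $i\le n$ with $|J_i|\ge n^{-2}$.

*Each such time offers a chance of success.* Suppose that it is followed by $k$ inputs $*$ and one input $0$. The inputs $*$ cause no cut. At the last step, the interval $\phi_0(J_{i+k})$ has length at least $q_0(1-\eta)^kn^{-2}$.

For $k\ge n_0$ this interval is covered by the output intervals of blocks. The age $j$ is at least $k$, so for small $\eta$ these have length at most

$$e^{-cj}(1-\eta)^{-j}\le e^{-ck/2},$$

where $c$ is the constant in (2). Take $k=\lceil(10/c)\log n\rceil$. Because $c$ does not depend on $\eta$, we may assume that $(1-\eta)^k\ge n^{-0.01}$. For large $n$, more than half of $\phi_0(J_{i+k})$ then consists of output intervals that give a success. The conditional probability of a success within $k+1$ steps is thus at least $q_0n^{-0.01}/2$.

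Select times with $|J_i|\ge n^{-2}$ successively, at least $k+1$ steps apart. With probability tending to one, at least $n^{0.04}$ are selected. The probability of that many trials without a success is at most $(1-q_0n^{-0.01}/2)^{n^{0.04}}$, which tends to zero. ∎

### S4. The input determines the output

A *box* is a set of states specified by finitely many last blocks, an age, and an open interval for $s$ with rational endpoints. There are countably many boxes.

The *lifetime* $\tau_B$ of a box is the first time at which two of its states give different outputs under the input $Y_1,Y_2,\dots$. It is a stopping time for the input.

**Lemma 4.** *For each box $B$, some finite input word sends every state into $B$.*

*Proof.* Let $x^*=\cdots www$. The word $*^{n_0}\,0\,(*^{R(w)-1}0)^k*^j$ sends every state to one of age $j$ whose last $k$ blocks are $w$.

By (R) and compactness, it is therefore enough to find an age $j$ and a word with the following property. The word sends $\{x^*\}\times\{j\}\times[0,1]$ into $B$, and all intermediate values $t$ lie in the interiors of prescribed output intervals.

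Prescribe the output that starts from $(x^*,0)$, spells the blocks specified by $B$, and reaches the age of $B$. We pull the open interval of $B$ backwards along this output. Given an open interval $K$, choose $y$ such that $\psi(K)\cap I_y$ has positive length, and replace $K$ by the interior of $\phi_y^{-1}(\psi(K)\cap I_y)$.

Now continue backwards through the copies of $w$ in $x^*$. If at some step $\psi(K)$ contains a closed interval $\overline{I_y}$, choose that $y$ and stop. This gives the required word.

Otherwise $\psi(K)$ meets at most two input intervals, and we keep the larger part. The length of $K$ is then multiplied by at least $p/(2q_y)$, where $p$ is the probability of the output. For $\circ$ we have $p/q_y\ge1$, and for $w$ we have $p/q_y\ge\eta^C/\kappa$.

Each copy of $w$ thus multiplies the length by at least $2^{-R(w)}\eta^C/\kappa$. This exceeds $2$ for small $\eta$, because $R(w)=O(\log(1/\eta))$. Lengths are at most one, so the procedure stops. ∎

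**Lemma 5.** *Some box has $\mathbb E\tau_B=\infty$.*

*Proof.* Let $\mathcal F_n$ be generated by $\xi_0,Y_1,\dots,Y_n$. Let $\sigma=\min\{n:V_n<0\}$, which is almost surely finite. Then

$$D_n=1+\frac{V_{n\wedge\sigma}}{2h}\ge\frac12$$

is a martingale of mean one. Define a probability $\mathbb Q$ by $d\mathbb Q=D_n\,d\mathbb P$ on $\mathcal F_n$. Since $D_\sigma<1$, the event $S=\{\sigma=\infty\}$ has $\mathbb Q(S)=1-\mathbb ED_\sigma>0$.

*Growth under $\mathbb Q$.* By (6),

$$\mathbb Q\big(\sigma>n,\ \max_{i\le n}V_i<n^{0.65}\big)\le Cn^{0.65}\exp(-c_qn^{0.025}).$$

Also, $1/D_n$ is a positive $\mathbb Q$-martingale. Once $V$ has reached $n^{0.65}$ before time $\sigma$, the maximal inequality bounds the probability of a later fall below $(2n)^{0.6}$ by $Cn^{-0.05}$. Borel–Cantelli along $n=2^k$ shows that $V_n\ge n^{0.6}$ eventually, $\mathbb Q$-almost surely on $S$.

On $\{\sigma>n,\ V_n\ge n^{0.6}\}$, condition (4) gives

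$$\mathbb Q(X_{n+1}>n^{0.9}\mid\mathcal F_n)\le\mathbb E\big[1+n^{-0.6}X_1;\ X_1>n^{0.9}\big]\le C_qn^{-1.05}.$$

By the conditional Borel–Cantelli lemma, the events $\Omega_n=\{\max_{i\le n}X_i\le n^{0.9}\}$ hold eventually on $S$.

On $\Omega_n$ we have $D_n\le Cn^2$. Consequently, events $A_n\in\mathcal F_n$ with $\mathbb P(A_n\cap\Omega_n)=O(n^{-4})$ occur only finitely often, $\mathbb Q$-almost surely on $S$. We apply this to the exceptional events of Lemma 2, to $\{d_n<n^{-4}\}$, and to $\{V_n>n^{0.95}\}$. For the last family, Bernstein's inequality for the truncated variables gives the bound $\exp(-c_qn^{0.05})$.

Thus, $\mathbb Q$-almost surely on $S$, every $d_n$ is positive and, for all large $n$,

$$\tfrac12n^{0.6}\le W_n\le2n^{0.95},\qquad N_n\ge c_\eta n,\qquad d_n\ge n^{-4},\qquad\log(1/p_n)\le3n^{0.55}.\tag{7}$$

*A box survives.* Fix a realization satisfying (7). Take another initial state with the same age and the same last $k$ blocks, and let $\Delta_0=|s_0'-s_0|$.

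Suppose that the two outputs agree before time $n$. Define $s_n'$ by (5), using the perturbed output interval of the symbol $Z_n$. The outputs also agree at time $n$ if $\Delta_n:=|s_n'-s_n|<d_n$. By (R), with $\varepsilon_n=C\beta^{k+N_{n-1}}$,

$$\Delta_n\le e^{\varepsilon_n}\,\frac{q_{Y_n}\Delta_{n-1}+2\varepsilon_n}{p_n}.$$

Iterating gives

$$e^{W_n}\Delta_n\le e^{\sum_i\varepsilon_i}\Big(\Delta_0+2\sum_{i\ge1}\frac{\varepsilon_ie^{W_i}}{p_i}\Big).$$

By (7), both series converge and are $O(\beta^k)$, while $\inf_ne^{W_n}d_n>0$. So for large $k$ and small $\Delta_0$ the outputs agree forever.

As there are countably many boxes, one of them satisfies $\mathbb Q(S\cap\{\tau_B=\infty\})>0$. On this event $D_n=O(n^{0.95})$. Hence

$$\mathbb E\tau_B=\sum_{n\ge0}\mathbb E_{\mathbb Q}\big[D_n^{-1};\ \tau_B>n\big]=\infty.\qquad∎$$

**Lemma 6.** *Almost surely, a finite window of $Y$ determines $Z_0$.*

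*Proof.* Take the box of Lemma 5 and its word from Lemma 4. Wait for this word in the input, run until the lifetime of the box ends, and repeat. The waiting times are independent and identically distributed with finite mean. The lifetimes are independent and identically distributed with infinite mean. By the strong law, the times covered by lifetimes have density one.

At each such time, a finite stretch of the preceding input forces the same output from every state. By the ergodic theorem, this property holds at time $0$ with probability one. ∎

### S5. Proofs of Theorems 1 and 2 and Proposition 3

**Proof of Theorem 1.** Lemmas 3 and 6 show that the stationary joining (5) is a finitary isomorphism between $Y$ and $Z$. Given two towers of entropy $h$, choose $\eta$ small enough for both and use the same law $q$. Both towers are then finitarily isomorphic to $Y$.

An attractor has a Markov partition with $\nu$-null boundary. The coding is a finitary isomorphism with a Hölder Gibbs measure on a mixing shift of finite type [16]. Take as letters the first-return loops to one symbol, with $R$ their length. The Gibbs property gives (T1) and (T2), and mixing gives (T3). So every attractor is finitarily isomorphic to an exponential tower. ∎

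**Proof of Theorem 2.** Factors cannot increase entropy, so the inequality is necessary.

Conversely, multiply the tower of $T$ by a finite-alphabet Bernoulli shift of entropy $h(G)-h(T)$. The product is an exponential tower, whose letters are pairs consisting of $a$ and a word of length $R(a)$. Theorem 1 and its proof give a finitary map $\pi$ from $(\Lambda,\nu)$ to $(U,\mu)$. Let $\Lambda_0$ be a set of full measure on which it is continuous.

For $z\in X\setminus\Lambda_0$, let $\pi(z)$ be a Borel selection of a cluster value of $\pi(z_k)$, where $z_k\in\Lambda_0$ and $d(z_k,z)\to d(\Lambda_0,z)$. This extension is continuous at every point of $\Lambda_0$. ∎

**Proof of Proposition 3.** Let $C^2$ maps $G_k$ converge to $G$ in $C^1$, and let $\nu_k$ be their physical measures. Structural stability gives conjugacies $\chi_k:\Lambda\to\Lambda_k$ that tend to the identity. Put $\tilde\nu_k=(\chi_k^{-1})_*\nu_k$.

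Write $J^u$ for the unstable Jacobian. Pesin's formula gives

$$h(\tilde\nu_k)=\int\log J_k^u\circ\chi_k\,d\tilde\nu_k,$$

and the integrand tends uniformly to $\log J^u$. Entropy is upper semicontinuous, and $\nu$ is the unique equilibrium state of $-\log J^u$ [16]. Hence $\tilde\nu_k\to\nu$ both weakly and in entropy.

The Markov coding of $\nu$ is finitely determined [7, 16], which means that these two convergences imply convergence in the $\bar d$ metric. So there are ergodic joinings of $\nu_k$ and $\nu$ under which $d(z',z)\to0$ in probability.

Let $\omega(z',z)$ be the oscillation of $\pi$ on the ball about $z$ of radius $d(z',z)+1/k$. Since $\pi$ is continuous at $\nu$-almost every point, the mean of $\omega$ tends to zero. For large $k$, the ergodic theorem then gives the assertion, with $u=\pi(z)$, for every point that is forward asymptotic to a typical $z'$. By absolute continuity of the stable foliation, these points have full Lebesgue measure in $X$. ∎

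### S6. Proofs of Theorems 4 and 5

For $\lambda\in\mathcal M$, write $T=T_\lambda$. We use four known facts.

- The support $U$ is the core interval $[T^2(1/2),T(1/2)]$, and the density of $\mu$ is bounded below on it [25].
- The entropy is $h(T)=\int\log|T'|\,d\mu>0$ [8].
- If $T$ is Collet–Eckmann, it has an induced map $F=T^R$ on an interval $J$, with expanding full branches, bounded distortion and exponential tails [26].
- If for some $c>0$ every orbit of period $k$ has multiplier of modulus at least $e^{ck}$, then $T$ is Collet–Eckmann [27].

**Proof of Theorem 4.** *(1) implies (3).* The induced map gives a tower that satisfies (T1) and (T2), has entropy $h(T)$, and maps continuously to $(U,\mu)$. We must arrange (T3). Let $d$ be the greatest common divisor of the heights. After refining a branch, we may assume that there are at least three branches.

By mixing, there is $n\equiv1\bmod d$ such that $T^n$ maps a closed interval diffeomorphically into $J$. We can take this interval inside a second-order cylinder $[a_0a_1]$ of $F$. Its image contains $F$-cylinders of arbitrarily high order. Pulling one back gives a new expanding full branch $J'$, with height congruent to $1$ modulo $d$.

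Partition $J\setminus J'$, up to a null set, into maximal $F$-cylinders. Each is obtained by adding one letter to a cylinder that contains an endpoint of $J'$. There are boundedly many such parent cylinders of each order, so (2) shows that the tails remain exponential. The old branches other than $a_0$ survive, as do the words $a_0a$ with $a\ne a_1$. The new greatest common divisor therefore divides both $d$ and the height of $J'$, so it equals one. Theorem 2 now applies.

*(3) implies (2).* The solenoid (1) has entropy $\log2\ge h(T)$.

*(2) implies (1).* Let $U_0,U_1$ be the interiors of the two branches of $T$. Since $\pi$ is continuous almost everywhere, there are Markov cylinders $K_0,K_1\subset\Lambda$ with $\pi(K_e)\subset U_e$.

By the Gibbs property and mixing, there are $M$ and $\rho>0$ with the following property. Conditionally on the visits to these cylinders at earlier multiples of $M$, each of them is visited at the next multiple with probability at least $\rho$.

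A prescribed itinerary forbids one of the two cylinders at each time. Hence, uniformly over all itineraries,

$$\mu\{u:T^iu\in U_{e_i},\ 0\le i<n\}\le Ce^{-cn}.\tag{8}$$

Let $u\in U$ have period $k$ and multiplier of modulus $\Theta$. For every $\varepsilon>0$, the points within $c_{u,\varepsilon}(\Theta+\varepsilon)^{-n}$ of $u$ share its first $nk$ symbols. The lower bound on the density and (8) give $\Theta\ge e^{ck}$. The only possible periodic point outside $U$ is the repelling fixed point $0$. So $T$ is Collet–Eckmann.

The proof of (8) also applies to the Pomeau–Manneville map. For that map, the interval of points that spend $n$ steps in the left branch has length of order $n^{-1/\gamma}$. The invariant density is bounded below, so (8) fails. ∎

**Proof of Theorem 5.** Put $h=h(T)$ and $v_i=T^i(1/2)$, and let

$$B_n(u,\delta)=\{u'\in U:|T^iu'-T^iu|\le\delta,\ 0\le i<n\}.$$

As long as the orbit of $u$ stays within $\delta$ of the critical orbit,

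$$|T^iu-v_i|\le4|u-\tfrac12|^2\prod_{l=1}^{i-1}\big(|T'(v_l)|+4\delta\big).$$

By equidistribution, the product has growth rate $\int\log(|T'|+4\delta)\,d\mu$. This rate decreases to $h$ as $\delta\to0$. The balls increase with $\delta$ and the density is bounded below, so

$$\liminf_{n\to\infty}\frac1n\log\mu\big(B_n(v_0,\delta)\big)\ge-\frac h2\qquad\text{for every }\delta>0.\tag{9}$$

*Assertion 1.* Suppose that $\pi$ is continuous on $\Lambda$. Then $\pi G=T\pi$ on all of $\Lambda$, because $\nu$ has full support. Given $\delta$, choose $\ell$ so that the Markov symbols on $[-\ell,\ell]$ determine $\pi$ within $\delta$.

For each $k$ and $u$, consider the union of the cylinders on $[-\ell,k+\ell-1]$ that meet $\pi^{-1}B_k(u,\delta)$. It has measure at most $\mu(B_k(u,2\delta))$. Put $M=k+2\ell$. Apply the upper Gibbs bound to successive windows of length $M$, and multiply the resulting inequalities over the $M$ possible offsets. This gives

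$$M\log\mu\big(B_n(v_0,\delta)\big)\le\sum_{i=0}^{n-k}\Big(C+\log\mu\big(B_k(v_i,2\delta)\big)\Big),$$

where $C$ does not depend on $k$.

The function $u\mapsto\log\mu(B_k(u,2\delta))$ is upper semicontinuous. Equidistribution and (9) therefore give

$$-\frac h2\le\frac1{k+2\ell}\Big(C+\int\log\mu\big(B_k(u,2\delta)\big)\,d\mu(u)\Big).$$

The Brin–Katok formula [28] states that $\lim_{\delta\to0}\liminf_k-\frac1k\log\mu(B_k(u,\delta))=h$ almost everywhere. By Fatou's lemma, the right side is less than $-3h/4$ for small $\delta$ and large $k$. This contradicts $h>0$.

*Assertion 2.* Let $H$ be the finitary map. Let $y(\hat u)$ be the Markov symbol of $H\hat u$, taken from an alphabet of size $K$, and put $g=\log J^u\circ H$. Both functions are continuous on an invariant set $\Omega$ of full measure, and $\int g\,d\widehat\mu=h(G)$.

Given $\varepsilon>0$, choose a continuous function $g_0$ on $\widehat U$ with $g_0\le g$ on $\Omega$ and $\int g_0\,d\widehat\mu>h(G)-\varepsilon$. Then choose $\delta$ so small that two conditions hold:

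- The function $g_0$ varies by at most $\varepsilon$ on balls of radius $\delta$.
- The open set $O$ of points around which $y|_\Omega$ is constant on a ball of radius greater than $\delta$ has measure greater than $1-\varepsilon$.

Fix a history $\hat v$ ending at $1/2$. Its forward orbit is equidistributed for $\widehat\mu$. For small $\delta'$, every history ending in $B_n(v_0,\delta')$ stays within $\delta$ of this orbit at all times $\ell\le i<n$, where $\ell$ does not depend on $n$.

Consider such histories in $\Omega$, for large $n$. Their words $(y(\widehat T^i\hat u))_{i<n}$ agree outside a fixed set of at most $2\varepsilon n$ positions. They also satisfy

$$\sum_{i<n}g(\widehat T^i\hat u)\ge n\big(h(G)-3\varepsilon\big).$$

Their images under $H$ therefore lie in at most $K^{2\varepsilon n}$ Markov cylinders, and the Gibbs bound gives

$$\mu\big(B_n(v_0,\delta')\big)\le CK^{2\varepsilon n}e^{-n(h(G)-3\varepsilon)}.$$

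Comparing with (9) and letting $\varepsilon\to0$ gives $h(G)\le h/2$. ∎
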